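\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\hat 1}

\title{A Converse to the Lancaster and Streitberg Interaction Criteria\\ for Random Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine all stationary ergodic processes, in any number $d$ of variables, whose Lancaster or Streitberg interaction measure vanishes. For a random vector, zero interaction does not imply that the distribution factorises, and so the kernel tests built on these measures are not consistent. For the law of an ergodic process we show that the implication does hold, with one family of exceptions: an odd number of groups of variables coupled only through a clock of period two. In particular there are no exceptions among mixing processes, and none in continuous time. We also prove that an arbitrary distribution factorises if and only if the Streitberg interaction of $d-1$ stacked independent copies vanishes, with a sharp quantitative bound, and that $d-2$ copies do not suffice. Each result turns the composite hypothesis of factorisation into one equation. This yields interaction tests for mixing time series that use a single wild bootstrap and are consistent against every alternative.
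\end{abstract}

\section{INTRODUCTION}

A collection of random variables interacts as a whole if it cannot be split into two independent groups. The classical tool for detecting this is a signed measure, introduced by \citet{lancaster} and modified for four or more variables by \citet{streitberg}, which is zero whenever such a split exists. Kernel tests based on it were developed for three \emph{i.i.d.}~variables by \citet{sejdinovic}, for three time series by \citet{rubenstein}, and for any number of \emph{i.i.d.}~variables by \citet{liu}. Distance multivariance \citep{bottcher} is also a norm of Lancaster's measure. When pairwise dependence is weak and joint dependence is strong, these tests are observed to be far more powerful than applying the Hilbert--Schmidt Independence Criterion (HSIC) to every split.

The tests share a defect: the measure can vanish when no split exists. For this reason \citet{rubenstein} obtain only `semi-consistency', and they record that the distributions responsible have not been characterised. The closest result known to us is that of \citet{guella}, who proves the converse for Gaussian distributions and constructs counterexamples for every $d\ge3$ and for a large class of related measures.

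In this paper we show that time removes the defect almost entirely. Suppose that three variables all equal the same fair sign. Their interaction is zero, because a fair sign has zero third moment. If the sign is drawn afresh at each time, however, two consecutive observations already have non-zero interaction. If instead the sign alternates, the interaction is zero on windows of every length. Our main theorem says that, among all stationary ergodic processes, such an alternation is the only way in which the converse can fail, and it says exactly when it does fail. No density, moment or mixing condition is assumed. Periods other than two never cause a failure, and neither do irrational rotations.

The proof starts from the classical fact that distinct ergodic measures are mutually singular. This quickly settles the weakly mixing case. In general, products of marginals of an ergodic process are not ergodic, and the terms of the interaction measure overlap and cancel. We show that the cancellation is governed by the integer periods that groups of variables have in common, and we then solve the resulting arithmetic problem.

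The hypothesis of \citet{rubenstein} concerns the distribution at a single time. For this we prove a second converse, which uses $d-1$ distant time points. For three variables, it amounts to cutting the series in half and placing the halves side by side before computing the Lancaster statistic.

Our classification concerns what the interaction measure identifies. Whether independence can be \emph{tested} under ergodicity alone is a separate question, for which we refer to \citet{ryabko}, \citet{yao} and \citet{yaozhou}. Our tests assume mixing.

\paragraph{OUTLINE:} Section \ref{s:main} defines the measures and states the converse theorems. Section \ref{s:test} uses them to build consistent tests. Section \ref{s:ex} gives examples showing that the statements are sharp, and Section \ref{s:disc} compares the tests with HSIC. The converse theorems are proved in Section \ref{s:proofs}, and the remaining results in the Supplementary material.

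\section{INTERACTION MEASURES OF RANDOM PROCESSES}\label{s:main}

\subsection{NOTATION}

Let $d\ge2$ and $[d]=\{1,\dots,d\}$. Throughout, $X_t=(X^1_t,\dots,X^d_t)$, $t\in\Z$, is a stationary process whose coordinates take values in standard Borel spaces. We write $X^i$ for the whole path of the $i$th coordinate, $X^S=(X^i)_{i\in S}$, and $\theta$ for the time shift. The law of $(X^1,\dots,X^d)$ is $P$ and the law of $X_0$ is $Q$. Both are distributions of $d$ variables.

For a distribution $\nu$ of $d$ variables, $\nu_S$ is its marginal on $S\subset[d]$. For a partition $\pi$ of $S$ we put $\nu_\pi=\bigotimes_{B\in\pi}\nu_B$. We say that $\nu_S$ \emph{factorises} if $\nu_S=\nu_\pi$ for some $\pi$ with at least two blocks; thus the law of a single variable never factorises. We write $\sigma\le\pi$ if $\sigma$ refines $\pi$, $\one$ for the partition of $[d]$ with one block, and $\pi|S$ for the partition that $\pi$ induces on $S$.

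For each coordinate we fix a measurable characteristic kernel that is bounded by $1$ and has a separable feature space, and we add the constant $1$ to it. Let $\phi_i$ be the feature map of the sum. The \emph{kernel norm} of a finite signed measure on a product of coordinate spaces is the norm of its mean embedding under the tensor product of the corresponding $\phi_i$. It vanishes only at the zero measure (Supplementary material \ref{a:kernel}).

\subsection{LANCASTER AND STREITBERG INTERACTIONS}

Put $a_\pi=(-1)^{|\pi|-1}(|\pi|-1)!$. The Streitberg and Lancaster interactions of $\nu$ are
\[
\Delta\nu=\sum_{\pi}a_\pi\,\nu_\pi,\qquad
\Delta_L\nu=\sum_{K\subset[d]}(-1)^{|K|}\,\nu_{[d]\setminus K}\otimes\bigotimes_{i\in K}\nu_i ,
\]
where $\pi$ runs over the partitions of $[d]$. They coincide for $d\le3$. The integral of $f_1\otimes\dots\otimes f_d$ against $\Delta\nu$ is the joint cumulant $\kappa(f_1,\dots,f_d)$, and against $\Delta_L\nu$ it is $\E\prod_i(f_i-\E f_i)$. Hence \citep{streitberg}
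\begin{equation}\label{e:forward}
\begin{aligned}
\nu\text{ factorises}&\ \Longrightarrow\ \Delta\nu=0,\\
\text{some variable is independent of the rest}&\ \Longrightarrow\ \Delta_L\nu=0.
\end{aligned}
\end{equation}
Note that $\Delta P=0$ if and only if, for every $w$, the $d$ variables $(X^i_1,\dots,X^i_w)$ have zero interaction.

\subsection{MAIN RESULTS}

\begin{definition}
A \emph{clock} is a function $s$ of the path, with values $\pm1$, such that $s\circ\theta=-s$ almost surely. Write $P^\pm$ for the law of the process given $s=\pm1$. A set $S\subset[d]$ is a \emph{timekeeper} if $X^S$ determines $s$ almost surely and $P^+_S$ does not factorise.
\end{definition}

An ergodic process has a clock exactly when $\theta^2$ is not ergodic, and the clock is then unique up to sign. The shift exchanges $P^+$ and $P^-$, so these two laws have the same factorisations.

\begin{theorem}\label{t:streit}
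Suppose that the process is ergodic. Then $\Delta P=0$ if and only if
\begin{itemize}
\item[(a)] $P$ factorises, or
\item[(b)] there is a clock, and every partition of $[d]$ into timekeepers has an odd number of blocks, at least three.
\end{itemize}
\end{theorem}

To interpret (b), suppose that it holds and (a) does not, and take the finest factorisation of $P^+$. A block that did not determine $s$ would be independent of $s$ (see Lemma \ref{l:cond}), and hence of all the other variables. So each block is a timekeeper. The variables therefore fall into $3,5,7,\dots$ groups, each of which determines the clock, and which are independent given the clock. In particular:

\begin{quote}
\emph{Three jointly ergodic processes have zero Lancaster interaction without factorising if and only if each of them determines a common clock and they are independent given that clock.}
\end{quote}

\begin{proof}[Sketch of proof]
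The full argument is in Section \ref{s:proofs}. We sort the measures $P_\pi$ into mutually singular classes. Unless (b) holds, the part of $\Delta P$ in a suitably chosen class is itself a Streitberg interaction, in which some variables have been merged. The merged variables are connected by shared periods, and from these we build periodic test functions whose joint cumulant is a product of cumulants of Bernoulli variables. For $q\ge3$ no cumulant of the Bernoulli$(1/q)$ law is zero, whereas for $q=2$ those of order $3,5,7,\dots$ are. This is the source of the exception.
\end{proof}

The same method gives a complete answer for Lancaster's measure.

\begin{theorem}\label{t:lanc}
Suppose that the process is ergodic. Then $\Delta_LP=0$ if and only if
\begin{itemize}
\item[(a)] some $X^i$ is independent of $X^{[d]\setminus\{i\}}$, or
\item[(b)] there are a clock $s$ and a set $J\subset[d]$ of odd size, possibly all of $[d]$, such that $X^J$ is independent of $X^{[d]\setminus J}$, each $X^i$ with $i\in J$ determines $s$, and these $X^i$ are independent given $s$.
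\end{itemize}
\end{theorem}

\begin{corollary}\label{c:main}
Both implications in \eqref{e:forward} are equivalences for the law of
\begin{itemize}
\item[(i)] any process for which $\theta^2$ is ergodic, and in particular any mixing process;
\item[(ii)] any stationary ergodic process in continuous time that has Polish state spaces and is continuous in probability.
\end{itemize}
Moreover, if every positive power of $\theta$ is ergodic, then any identity $P=\sum_{\pi\in\mathcal T}b_\pi P_\pi$ with real coefficients forces $P=P_\pi$ for some $\pi\in\mathcal T$.
\end{corollary}

\begin{proof}
See Supplementary material \ref{a:cor}.
\end{proof}

The last assertion gives the converse, for such processes, for all the lattice interactions of \citet{guella}.

\subsection{FINITELY MANY TIME POINTS}

Now let $Q$ be any distribution of $d$ variables. We regard $Q^{\otimes m}$ as a distribution of $d$ variables too, the $i$th of which collects the $i$th coordinates of $m$ independent draws from $Q$. Theorem \ref{t:streit}, applied to an \emph{i.i.d.}~process, shows that $Q$ factorises if $\Delta(Q^{\otimes m})=0$ for all $m$. The next result identifies the $m$ that is needed, and the size of the resulting interaction.

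A set \emph{crosses} a bipartition of $[d]$ if it meets both parts. A \emph{connected cover} is a finite list $\mathcal E$ of non-empty subsets of $[d]$, possibly with repetitions, such that every bipartition is crossed by some member. It is \emph{minimal} if no member can be removed. Let $\|\cdot\|$ be either the total variation norm or the kernel norm, and set
\[
\delta(Q)=\min_{\emptyset\ne A\subsetneq[d]}\|Q-Q_A\otimes Q_{[d]\setminus A}\|.
\]
For the kernel norm, $\delta(Q)^2$ is the smallest HSIC over all bipartitions.

\begin{theorem}\label{t:fold}
Up to factors depending only on $d$,
\begin{equation}\label{e:twosided}
\|\Delta(Q^{\otimes(d-1)})\|\asymp\max_{\mathcal E}\prod_{E\in\mathcal E}\|\Delta Q_E\|,
\qquad
\delta(Q)\asymp\max_{\mathcal E}\min_{E\in\mathcal E}\|\Delta Q_E\|,
\end{equation}
where $\mathcal E$ runs over the minimal connected covers and $\Delta Q_E$ is the interaction of the marginal $Q_E$. Consequently there are $c_d,C_d>0$ with
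\begin{equation}\label{e:loj}
c_d\,\delta(Q)^{d-1}\le\|\Delta(Q^{\otimes(d-1)})\|\le C_d\,\delta(Q),
\end{equation}
and $Q$ factorises if and only if $\Delta(Q^{\otimes(d-1)})=0$.
\end{theorem}

\begin{proof}
See Section \ref{s:fold}.
\end{proof}

Neither the number of copies nor the exponent $d-1$ can be lowered (Section \ref{s:star}).

\section{THE WILD BOOTSTRAP}\label{s:test}

We consider two null hypotheses,
\[
\mathcal H_0^{Q}:\ Q\text{ factorises},\qquad\qquad \mathcal H_0^{P}:\ P\text{ factorises}.
\]
For $d=3$ the first is the hypothesis of \citet{rubenstein}. The second also takes account of dependence at all lags. Each is a union of $2^{d-1}-1$ sub-hypotheses, which \citet{rubenstein} and \citet{liu} test one at a time. By Theorems \ref{t:streit} and \ref{t:fold}, each is equivalent for mixing processes to one polynomial equation in mean embeddings. It can therefore be tested in one step.

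\subsection{TEMPORAL DEPENDENCE}

Let $\beta(k)$ be the total variation distance between the joint law of $(X_t)_{t\le0}$ and $(X_t)_{t\ge k}$ and the product of their laws. In this section we assume that
\begin{equation}\label{e:mix}
\beta(k)=O(k^{-\gamma})\quad\text{for some }\gamma>1.
\end{equation}

\subsection{TEST STATISTIC}

Given $X_1,\dots,X_n$, we define features $\Phi^i_t$ for $1\le t\le N$. To test $\mathcal H_0^Q$, put $L=\lfloor n/(d-1)\rfloor$, $N=L-\lceil\sqrt L\,\rceil$ and
\[
\Phi^i_t=\phi_i(X^i_t)\otimes\phi_i(X^i_{t+L})\otimes\dots\otimes\phi_i(X^i_{t+(d-2)L}).
\]
To test $\mathcal H_0^P$, put $N=n$ and
\[
\Phi^i_t=\bigoplus_{w\ge1}4^{-w}\,\phi_i(X^i_t)\otimes\dots\otimes\phi_i(X^i_{t+w-1}),
\]
where summands that reach beyond time $n$ are set to zero. In either case let $\Phi^B_t=\bigotimes_{i\in B}\Phi^i_t$ and $\hat z_B=\frac1N\sum_t\Phi^B_t$, and define
\[
T=N\,\Big\|\sum_\pi a_\pi\bigotimes_{B\in\pi}\hat z_B\Big\|^2.
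\]
For $d=3$ this is the usual Lancaster statistic, computed from the Gram matrices of the new features.

\subsection{BOOTSTRAP}

We apply the dependent wild bootstrap \citep{shao,leucht} to the estimated influence function
\[
\hat\xi_t=\sum_\pi a_\pi\sum_{B\in\pi}(\Phi^B_t-\hat z_B)\otimes\bigotimes_{B'\in\pi,\,B'\ne B}\hat z_{B'} .
\]
Let $(W_t)$ be a centred Gaussian sequence, independent of the data, with $\E W_tW_u=e^{-|t-u|/l_n}$. Set
\[
T^*=\frac1N\sum_{t,u}W_tW_u\langle\hat\xi_t,\hat\xi_u\rangle,\qquad
p_n=\mathbb P(T^*\ge T\mid X_1,\dots,X_n).
\]
Both $T$ and $T^*$ depend on the data only through the Gram matrices, and neither refers to a particular bipartition. We reject when $p_n\le\alpha$.

\subsection{TYPE I ERROR AND CONSISTENCY}

Let $\Sigma$ be the long-run covariance operator of the population version of $\hat\xi_t$, defined in Supplementary material \ref{a:test}.

\begin{theorem}\label{t:test}
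Assume \eqref{e:mix}, $l_n\to\infty$ and $l_n^3/n\to0$, and let $0<\alpha<1$. For each of the two tests:
\begin{itemize}
\item[(i)] if the null hypothesis is true and $\Sigma\ne0$, then $\mathbb P(p_n\le\alpha)\to\alpha$;
\item[(ii)] if the null hypothesis is false, then $\mathbb P(p_n\le\alpha)\to1$.
\end{itemize}
\end{theorem}

\begin{proof}
See Supplementary material \ref{a:test}.
\end{proof}

The condition $\Sigma\neq0$ says only that $T$ has a non-degenerate limit. The bootstrap analysis is standard and follows the Hilbert space approach of \citet{rubenstein}. What is new is that (ii) needs no assumption on the interaction measure.

\section{EXAMPLES}\label{s:ex}

\subsection{ERGODICITY IS NEEDED}

Let $s$ be a fair sign. If $X^1_t=X^2_t=X^3_t=s$ for all $t$, the process is stationary and has no clock. It does not factorise, and yet $\Delta P=0$. Every counterexample for random vectors gives a non-ergodic process in this way.

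\subsection{A CLOCK HIDDEN IN A PAIR}

Let $s_t=(-1)^ts$, and let $(V_t)$ be \emph{i.i.d.}~fair signs independent of $s$. The process
\[
X_t=(V_t,\ V_ts_t,\ s_t,\ s_t)
\]
is ergodic and does not factorise. Its timekeepers are $\{1,2\}$, $\{3\}$ and $\{4\}$, so $\Delta P=0$. Exceptions thus occur for even $d$ too, and may involve coordinates that are \emph{i.i.d.}

Now replace each of the first two coordinates by $(V_t,s_t)$. The same three groups are still independent given the clock. But the four singletons are now timekeepers, so $\Delta P\ne0$. This is why Theorem \ref{t:streit}(b) must refer to every partition into timekeepers.

\subsection{FEWER COPIES DO NOT SUFFICE}\label{s:star}

We use the distribution in Lemma 3.7 of \citet{guella}. Let $Q$ have density $1+\varepsilon x_1(x_2+\dots+x_d)$ with respect to the uniform law on $\{\pm1\}^d$, where $0<\varepsilon<1/(d-1)$. For $F\ne\emptyset$, the moment $\E\prod_{i\in F}x_i$ is $\varepsilon$ if $F$ is one of the pairs $\{1,j\}$, and zero otherwise. These pairs are therefore the only sets $E$ with $|E|\ge2$ and $\Delta Q_E\ne0$.

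A partition contains at most one such pair, and a connected cover needs all $d-1$ of them. By formula \eqref{e:ls} below, $\Delta(Q^{\otimes m})=0$ for $m\le d-2$, although $Q$ does not factorise. Further, \eqref{e:twosided} shows that $\delta(Q)$ is of order $\varepsilon$ and $\|\Delta(Q^{\otimes(d-1)})\|$ of order $\varepsilon^{d-1}$ as $\varepsilon\to0$.

\subsection{RANDOM FIELDS}

The special role of period two depends on time being one-dimensional. Let $U,V$ be independent and uniform on $\Z/3\Z$, and at the site $(a,b)\in\Z^2$ put
\[
X^1=U+a,\qquad X^2=V+b,\qquad X^3=X^1+X^2,\qquad X^4=X^1-X^2 .
\]
This field is ergodic. It does not factorise, since any two coordinates determine the others. The cumulant of the characters $\exp(2\pi\mathrm ic_jX^j/3)$ is zero unless all $c_j\ne0$ and $c_1+c_3+c_4=c_2+c_3-c_4=0$ modulo $3$. These conditions are incompatible, because non-zero residues satisfy $c_3=\pm c_4$. So the interaction vanishes although the period is three.

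\section{DISCUSSION AND FUTURE RESEARCH}\label{s:disc}

Applying HSIC to every bipartition was already known to give a consistent test. Our results show that consistency need not be sacrificed in order to use an interaction statistic. They do not show that the interaction statistic is always the better choice, and \eqref{e:twosided} describes how the two signals differ. HSIC responds to the weakest link of a connected cover, and the interaction to the product of its links. For $d=3$, let $u\le v\le w$ be the norms of the three pairwise interactions. Then
\[
\|\Delta(Q^{\otimes2})\|\asymp\|\Delta Q\|+vw,\qquad \delta(Q)\asymp\|\Delta Q\|+v .
\]
The signals are of the same order unless the dependence comes mainly from pairwise links that are all weak. We have not compared finite-sample power numerically, and the number of terms in $T$ still grows rapidly with $d$.

The classification for random fields remains open. As the last example suggests, it involves deciding which linear codes contain a word with no zero entry.

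\section{PROOFS}\label{s:proofs}

In Sections \ref{s:facts}--\ref{s:lanc} the process is ergodic. Hence every marginal $P_S$ is ergodic, and every $P_\pi$ is shift-invariant.

\subsection{FACTS FROM ERGODIC THEORY}\label{s:facts}

We call $\lambda\in\mathbb R/\Z$ an eigenvalue if $e\circ\theta=\exp(2\pi\mathrm i\lambda)e$ for some non-zero $e\in L^2$. We use three standard facts \citep{walters,furstenberg}.

\begin{itemize}
\item[(F1)] If $\nu$ is ergodic and $\nu'$ is invariant, then $\nu\perp\nu'$ or $\nu\ll\nu'$. In the second case the density is invariant, so it takes only one non-zero value.
\item[(F2)] The eigenvalues of an ergodic system form a group. Each has an eigenfunction of modulus one, unique up to a constant factor.
\item[(F3)] In a finite product of ergodic systems, an orthonormal basis of the eigenspace of $\lambda$ is formed by the tensor products of these eigenfunctions whose eigenvalues sum to $\lambda$.
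\end{itemize}

Let $\Lambda_B$ be the group of eigenvalues of $P_B$. For an integer $q\ge2$, say that $B$ \emph{has period $q$} if $1/q\in\Lambda_B$. By (F2) there is then a function $U_q$ of $X^B$, with values in $\Z/q\Z$, such that $U_q\circ\theta=U_q+1$. Since $P$ is ergodic, $U_q$ is unique up to an additive constant, so one choice serves for all sets of period $q$. For pairwise coprime $q$ the $U_q$ are independent and uniform, by the Chinese remainder theorem and shift invariance. A set has period two exactly when it determines a clock.

For a partition $\sigma$, let $G_\sigma$ be the graph whose vertices are the blocks of $\sigma$, with two blocks adjacent if both have period $q$ for some $q$ that is \emph{an odd prime or $4$}.

\subsection{SINGULAR CLASSES}

Call a set $S$ \emph{tight} if $P_S\perp P_\tau$ for every partition $\tau$ of $S$ with at least two blocks. Call a partition of $[d]$ tight if all its blocks are.

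\begin{lemma}\label{l:tight}
Every partition $\pi$ of $[d]$ has a tight refinement $r(\pi)$ such that $P_\pi\ll P_{r(\pi)}$, and $\sigma\le r(\pi)$ for every tight $\sigma\le\pi$. In particular $r$ is monotone. There are disjoint measurable sets $\Omega_\sigma$, indexed by the tight partitions, with $P_\sigma(\Omega_\sigma)=1$.
\end{lemma}

\begin{proof}
Among the partitions $\rho\le\pi$ with $P_\pi\ll P_\rho$, let $r(\pi)$ be one with the most blocks. If one of its blocks were not tight, (F1) would allow us to split that block while keeping absolute continuity. So $r(\pi)$ is tight.

Let $B$ be a block of a tight $\sigma\le\pi$. Taking marginals on $B$ in $P_\pi\ll P_{r(\pi)}$ gives $P_B\ll P_{r(\pi)|B}$. As $B$ is tight, $r(\pi)|B$ has one block. Thus $\sigma\le r(\pi)$.

Finally let $\sigma\ne\sigma'$ be tight. After exchanging them if necessary, some $B\in\sigma$ is split by $\sigma'$. The marginals of $P_\sigma$ and $P_{\sigma'}$ on $B$ are $P_B$ and $P_{\sigma'|B}$, which are singular. So these finitely many measures are pairwise singular.
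\end{proof}

The next lemma shows that absolute continuity leaves room only for periodic dependence.

\begin{lemma}\label{l:period}
Let $\sigma$ be a partition of $S$ with $P_S\ll P_\sigma$.
\begin{itemize}
\item[(i)] If $S$ has period two, then so does some block of $\sigma$.
\item[(ii)] Suppose that $S$ is divided into two non-empty unions of blocks, $A$ and $A'$, with no edge of $G_\sigma$ between them. Then either $P_S=P_A\otimes P_{A'}$, or each of $A,A'$ contains a block of period two and $P_S^+=P_A^+\otimes P_{A'}^+$.
\end{itemize}
\end{lemma}

\begin{proof}
For a union of blocks $C\subset S$, let $h_C$ be the density of $P_C$ with respect to $P_{\sigma|C}$, and consider the group
\[
R_C=\Big\{\lambda\in\prod_{B\in\sigma|C}\Lambda_B:\ \sum_B\lambda_B=0\Big\}.
\]
By (F1), $h_C$ is invariant and has one non-zero value. That value equals $\int h_C\,dP_C$, which is the squared norm of $h_C$ in $L^2(P_{\sigma|C})$. Expand $h_C$ in the basis of invariant functions given by (F3), which is indexed by $R_C$. Each basis function is invariant and has modulus one, so it is $P_C$-almost surely a constant of modulus one. Every coefficient of $h_C$ therefore has modulus one. By Parseval's identity, $R_C$ is finite and the non-zero value of $h_C$ is $|R_C|$.

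We use the following remark repeatedly. If a sum of elements of finite order has order $q$, where $q$ is a prime power, then $q$ divides the order of one of the summands.

(i) The function $s\,h_S$ is a non-zero eigenfunction of $P_\sigma$ with eigenvalue $1/2$. By (F3) there are $\lambda_B\in\Lambda_B$ with sum $1/2$. Then $2\lambda\in R_S$, so each $\lambda_B$ has finite order. One of them has even order, and the corresponding block has period two.

(ii) The homomorphism $\lambda\mapsto\sum_{B\subset A}\lambda_B=-\sum_{B\subset A'}\lambda_B$ on $R_S$ has kernel $R_A\times R_{A'}$. Its image $H$ is a finite subgroup of $\mathbb R/\Z$, and so is cyclic. The density of $P_S$ with respect to $P_A\otimes P_{A'}$ is $h_S/(h_Ah_{A'})$, whose only non-zero value is $|R_S|/(|R_A||R_{A'}|)=|H|$.

If a prime power $q$ divides $|H|$, the remark shows that each of $A,A'$ contains a block of period $q$. Since there is no edge between them, $|H|$ is divisible neither by an odd prime nor by $4$. If $|H|=1$, then $P_S=P_A\otimes P_{A'}$. If $|H|=2$, each side contains a block of period two, and so carries a copy of the clock, $s_A$ or $s_{A'}$. The measure $P_S$ is concentrated on $\{s_A=s_{A'}\}$, which has probability $1/2$ under $P_A\otimes P_{A'}$. The density must therefore equal $2$ on the whole of this set, which gives $P_S^+=P_A^+\otimes P_{A'}^+$.
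\end{proof}

\subsection{CONDITIONING ON THE CLOCK}

For a partition $\sigma$ of $[d]$ and a union $S$ of its blocks, let
\[
\Delta^\sigma\nu_S=\sum_{\tau\ge\sigma|S}a_\tau\nu_\tau ,
\]
where $\tau$ runs over partitions of $S$. This is the Streitberg interaction obtained by treating each block of $\sigma$ as one variable. It equals $\Delta\nu_S$ when $\sigma$ consists of singletons, and that partition is tight.

Let $\kappa_j$ be the $j$th cumulant of a fair sign. The cumulant generating function $\log\cosh$ has derivative $\tanh$. So $\kappa_j=0$ for odd $j$, while for even $j$ it is a tangent number up to sign, and is not zero.

\begin{lemma}\label{l:cond}
Suppose that there is a clock $s$. If $X^S$ does not determine $s$, it is independent of $s$. Suppose also that $P^+$ factorises, and let $\mathcal P$ be the set of partitions of $[d]$ into an even number of timekeepers. Then, for every tight $\sigma$,
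\begin{equation}\label{e:cond}
\Delta^\sigma P=\sum_{\pi\in\mathcal P}\kappa_{|\pi|}\sum_{\tau:\ \sigma\le\tau\le\pi}\ \bigotimes_{S\in\pi}\frac{a_{\tau|S}}2\big(P^+_{\tau|S}-P^-_{\tau|S}\big).
\end{equation}
\end{lemma}

\begin{proof}
The function $\E[s\mid X^S]$ changes sign under $\theta$, so it equals $cs$ for a constant $c$. If $X^S$ does not determine $s$, then $c=0$, that is, $P^+_S=P^-_S$.

Put $D_S=\frac12(\Delta^\sigma P_S^+-\Delta^\sigma P_S^-)$. Given $s$, the interaction of the blocks within $S$ is a fixed measure plus $sD_S$. The law of total cumulance \citep{brillinger} expresses a joint cumulant as the sum, over partitions $\pi$, of the joint cumulant of the conditional cumulants of the blocks of $\pi$. Cumulants of order at least two ignore additive constants, so
\[
\Delta^\sigma P=\tfrac12(\Delta^\sigma P^++\Delta^\sigma P^-)+\sum_{\pi\ge\sigma,\ |\pi|\ge2}\kappa_{|\pi|}\bigotimes_{S\in\pi}D_S .
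\]
Suppose that $P_S^+=P^+_A\otimes P^+_{A'}$. The same then holds for $P^-_S$, and $P^\pm\le2P$ gives $P_S\le4P_A\otimes P_{A'}$. Hence no tight subset of $S$ meets both $A$ and $A'$. The factorisation thus respects the blocks of $\sigma$, and $\Delta^\sigma P_S^\pm=0$ by \eqref{e:forward}.

It follows that the first term of the display is zero, and that $D_S=0$ unless $S$ is a timekeeper. Only the partitions $\pi\in\mathcal P$ with $\pi\ge\sigma$ remain. Expanding each $D_S$ gives \eqref{e:cond}.
\end{proof}

\subsection{PERIODIC TEST FUNCTIONS}

\begin{lemma}\label{l:cum}
\begin{itemize}
\item[(i)] For an integer $q\ge3$, no cumulant of the Bernoulli$(1/q)$ law is zero.
\item[(ii)] If the bounded families $(Y_0,\dots,Y_j)$ and $(Z_0,\dots,Z_k)$ are independent, then
\[
\kappa(Y_0Z_0,Y_1,\dots,Y_j,Z_1,\dots,Z_k)=\kappa(Y_0,\dots,Y_j)\,\kappa(Z_0,\dots,Z_k).
\]
\end{itemize}
\end{lemma}

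\begin{proof}
(i) With $y=1-x$, the cumulants of Bernoulli$(x)$ obey the classical recursion $b_1=x$, $b_{j+1}=xy(\partial_x-\partial_y)b_j$. By induction, for $j\ge2$ the polynomial $b_j(x,y)$ is homogeneous of degree $j$ and has the form
\[
b_j=xy\big((-1)^jx^{j-2}+y\,g_j(x,y)\big),
\]
where $g_j$ has integer coefficients. Therefore $q^jb_j(1/q,1-1/q)/(q-1)$ is an integer congruent to $\pm1$ modulo $q-1$. It is not zero, because $q-1\ge2$.

(ii) Differentiate the joint cumulant generating function in the argument belonging to $Y_0Z_0$, and set that argument to zero. By independence the result is
\[
\frac{\E\,Y_0e^{\sum_{i\ge1} t_iY_i}}{\E\,e^{\sum_{i\ge1} t_iY_i}}\cdot
\frac{\E\,Z_0e^{\sum_{i\ge1} u_iZ_i}}{\E\,e^{\sum_{i\ge1} u_iZ_i}} .
\]
Now differentiate once in each $t_i$ and $u_i$ at zero.
\end{proof}

\begin{lemma}\label{l:nonzero}
Let $\sigma$ be a partition of $[d]$. Suppose that $G_\sigma$ is connected, or that its vertices can be divided into an even number of connected sets, each containing a vertex of period two. Then $\Delta^\sigma P\ne0$.
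\end{lemma}

\begin{proof}
We find bounded functions $g_B$ of $X^B$, for $B\in\sigma$, with non-zero joint cumulant. Let $G^{\rm odd}$ be the graph on the same vertices that keeps only the edges due to odd primes.

\emph{Step 1.} We choose a set $V$ of vertices that meets every component of $G^{\rm odd}$, and functions $(g_B)_{B\in V}$ with non-zero joint cumulant that are constant or depend only on $U_2$ or $U_4$.

Suppose first that at most one vertex has period four, so that $G^{\rm odd}=G_\sigma$. If this graph is connected, let $V$ be a single vertex, with $g_B=1$. Otherwise take one vertex of period two from each of the given connected sets, with $g_B=s$. The cumulant is $\kappa_{|V|}$, which is non-zero as $|V|$ is even.

Suppose next that two vertices $B_1,B_2$ have period four, and let $V$ consist of all vertices of period two. If an edge of $G_\sigma$ leaves a component of $G^{\rm odd}$, that component has a vertex of period four. Any other component is a component of $G_\sigma$, and under either hypothesis it has a vertex of period two. So $V$ meets every component. If $|V|$ is even, take $g_B=s$ as before. If $|V|$ is odd, take $g_{B_1}=g_{B_2}=\mathrm i^{U_4}$, and $g_B=(-1)^{U_4}$ for the other $B\in V$. A product of these functions that includes exactly one of $g_{B_1},g_{B_2}$ has mean zero. Only partitions that keep $B_1$ and $B_2$ together contribute to the cumulant, which therefore equals $\kappa_{|V|-1}\ne0$.

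\emph{Step 2.} As long as some vertex lies outside $V$, there is an edge of $G^{\rm odd}$ from some $B_0\in V$ to the complement of $V$. Let $p$ be an odd prime responsible for it, and let $F$ be the set of \emph{all} vertices outside $V$ that have period $p$. With $I=1\{U_p=0\}$, replace $g_{B_0}$ by $g_{B_0}I$, put $g_B=I$ for $B\in F$, and add $F$ to $V$.

After this step every vertex of period $p$ lies in $V$, so no prime is used twice. Hence $I$ is independent of the functions chosen earlier. By Lemma \ref{l:cum}, the step multiplies the joint cumulant by the cumulant of order $|F|+1$ of Bernoulli$(1/p)$, which is not zero. After finitely many steps $V$ contains every vertex.
\end{proof}

\subsection{PROOF OF THEOREM \ref{t:streit}}

Condition (a) is sufficient by \eqref{e:forward}. Under (b), the set $[d]$ is not a timekeeper, so $P^+$ factorises. Also $\mathcal P$ is empty. Formula \eqref{e:cond} for the partition into singletons gives $\Delta P=0$.

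Conversely, suppose that (a) and (b) both fail. We find a tight $\sigma$ such that
\begin{equation}\label{e:restrict}
\text{the restriction of $\Delta P$ to $\Omega_\sigma$ equals $\Delta^\sigma P$,}
\end{equation}
and such that Lemma \ref{l:nonzero} applies. This proves $\Delta P\neq0$.

\emph{Case 1: there is no clock, or $[d]$ is a timekeeper.} Take $\sigma=r(\one)$. By Lemma \ref{l:tight}, $P_\pi$ is concentrated on $\Omega_{r(\pi)}$, and $r(\pi)=\sigma$ if and only if $\pi\ge\sigma$. This gives \eqref{e:restrict}. If $G_\sigma$ were disconnected, Lemma \ref{l:period}(ii) with $S=[d]$ would show that $P$ factorises, or that there is a clock and $P^+$ factorises. Both are excluded, so $G_\sigma$ is connected.

\emph{Case 2: there is a clock and $[d]$ is not a timekeeper.} Then $P^+$ factorises, and $\mathcal P\ne\emptyset$ because (b) fails. Choose $\pi_0\in\mathcal P$ such that $\sigma=r(\pi_0)$ is a maximal element of $\{r(\pi):\pi\in\mathcal P\}$.

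Write $\Delta P$ using \eqref{e:cond} for the partition into singletons. The term indexed by $\pi\in\mathcal P$ and $\tau\le\pi$ is absolutely continuous with respect to $P_\tau$, so it is concentrated on $\Omega_{r(\tau)}$. If $r(\tau)=\sigma$, then $\tau\ge\sigma$. If $\tau\ge\sigma$, then $\sigma\le r(\tau)\le r(\pi)$, and maximality forces $r(\tau)=\sigma$. Restriction to $\Omega_\sigma$ therefore keeps exactly the terms with $\tau\ge\sigma$. By \eqref{e:cond} for $\sigma$, their sum is $\Delta^\sigma P$. This gives \eqref{e:restrict}.

Now let $S\in\pi_0$. Then $S$ is a timekeeper and $P_S\ll P_{\sigma|S}$. By Lemma \ref{l:period}(i), some block of $\sigma|S$ has period two. Suppose that $G_{\sigma|S}$ were disconnected. By Lemma \ref{l:period}(ii), either $P_S^+$ factorises or $P_S=P_A\otimes P_{A'}$ for unions of blocks $A,A'$. In the latter case $s$ is a function of one of $X^A,X^{A'}$, so again $P_S^+$ factorises. This contradicts the definition of a timekeeper. The blocks of $\pi_0$ thus divide $G_\sigma$ into an even number of connected sets, each with a vertex of period two. \qed

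\subsection{PROOF OF THEOREM \ref{t:lanc}}\label{s:lanc}

Condition (a) is sufficient by \eqref{e:forward}. Under (b), let each $f_i$ be a bounded centred function of $X^i$. For $i\in J$ we have $\E[f_i\mid s]=c_is$ with $c_i$ constant. Thus $\E\prod_{i\in J}f_i=\E s^{|J|}\prod_{i\in J}c_i=0$, and independence gives $\E\prod_{i\in[d]}f_i=0$.

Conversely, suppose that $\Delta_LP=0$ and that (a) fails. Let $\sigma=r(\one)$, and let $J_1$ be the set of $i$ with $\{i\}\in\sigma$; we identify such an $i$ with the vertex $\{i\}$ of $G_\sigma$. As in Case 1 above, restriction to $\Omega_\sigma$ keeps the terms of $\Delta_LP$ whose partition is at least $\sigma$. These are the terms with $K\subset J_1$. Hence
\begin{equation}\label{e:lanc}
\E\Big[g(X^{[d]\setminus J_1})\prod_{i\in J_1}f_i(X^i)\Big]=0
\quad\text{for all bounded $g$ and all bounded centred $f_i$.}
\end{equation}
Call $\lambda\in\prod_{B\in\sigma}\Lambda_B$ a \emph{relation} if $\sum_B\lambda_B=0$. The product of the corresponding eigenfunctions is a non-zero constant, and an eigenfunction with non-zero eigenvalue is centred. So \eqref{e:lanc} shows that \emph{no relation is non-zero at every $i\in J_1$}.

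Let $J\subset J_1$ consist of those $i$ that are isolated in $G_\sigma$, and let $V$ be the set of vertices of period two. Apply Lemma \ref{l:period}(ii) with $S=[d]$ and $A=\{i\}$, for $i\in J$. Since (a) fails, $X^i$ determines a clock and is independent of the other variables given that clock. In particular $J\subset V$.

If an odd prime $p$ is a period of at least two vertices, there is a relation of order $p$ that is non-zero at all of them: divide them into pairs and at most one triple, and use $(1,-1)/p$ and $(1,1,-2)/p$. A sum of relations of coprime orders is non-zero wherever one of the summands is. So there is a relation $\lambda$ of odd order that is non-zero at every vertex which shares an odd prime period with another.

Suppose that two vertices have period four. Then one of $(\frac12,\dots,\frac12)$ and $(\frac14,\frac14,\frac12,\dots,\frac12)$ is a relation with support $V$. Adding it to $\lambda$ gives a relation that is non-zero throughout $J_1$, which is impossible. So every edge of $G_\sigma$ is due to an odd prime, and $\lambda$ is non-zero on $J_1\setminus J$.

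If some set $V'$ of even size satisfied $J\subset V'\subset V$, adding $1/2$ to $\lambda$ on $V'$ would give the same contradiction. Therefore $J=V$ and $|J|$ is odd. Finally, if $J\ne[d]$, no edge leaves $J$ and no block outside $J$ has period two. By Lemma \ref{l:period}(ii), $X^J$ is independent of the other variables. This is (b). \qed

\subsection{PROOF OF THEOREM \ref{t:fold}}\label{s:fold}

Both norms are multiplicative on tensor products, and neither increases when a coordinate is integrated out. For the kernel norm the latter holds because $\phi_i$ has a constant component equal to $1$. Marginals of $Q$ have norm at most $2^{d/2}$. Hence $\|\Delta Q_E\|\le M$ for some $M\ge1$ depending only on $d$, where $\Delta Q_{\{i\}}=Q_i$.

Put $w(\mathcal E)=\prod_{E\in\mathcal E}\|\Delta Q_E\|$, and let $w_*$ be the maximum of $w$ over minimal connected covers. A minimal connected cover has at most $d-1$ members, since members can be selected one at a time so that each reduces the number of connected components.

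\emph{An expansion.} Let $E_1,\dots,E_k\subset[d]$ be non-empty, with $k\le m$. The marginal of $\Delta(Q^{\otimes m})$ that keeps the coordinates $E_j$ of the $j$th copy for $j\le k$, and nothing else, equals
\begin{equation}\label{e:ls}
\sum_{\tau_1,\dots,\tau_k}\ \bigotimes_{j=1}^k\ \bigotimes_{F\in\tau_j}\Delta Q_F .
\end{equation}
Here $\tau_j$ is a partition of $E_j$, and the sum is restricted to choices whose blocks together form a connected cover. This is the formula of \citet{leonov}. To verify it, note that the corresponding marginal of $(Q^{\otimes m})_\pi$ is $\bigotimes_jQ_{\pi|E_j}$. The moment--cumulant formula gives $Q_{\pi|E_j}=\sum_{\tau_j\le\pi|E_j}\bigotimes_{F\in\tau_j}\Delta Q_F$. Now multiply by $a_\pi$ and sum, using the fact that $\sum_{\pi\ge\tau}a_\pi$ is $1$ for $\tau=\one$ and $0$ otherwise \citep{speed}.

\emph{Upper bound.} Take $k=m=d-1$ and all $E_j=[d]$. Each term of \eqref{e:ls} corresponds to a connected cover with at most $d^2$ members, which contains a minimal one. Its norm is thus at most $M^{d^2}w_*$.

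\emph{Lower bound.} We must rule out cancellation in \eqref{e:ls}. Let $\mathsf B_d$ be the number of partitions of $[d]$, and set $K=2\mathsf B_d^{\,d-1}$ and $\eta=1/(KM)$. Give each connected cover the score
\[
\tilde w(\mathcal E)=\prod_{E\in\mathcal E}K\eta^{|E|}\|\Delta Q_E\| .
\]
Every factor is at most $1$. So the maximum score over \emph{all} connected covers is attained at a minimal one, $\mathcal E_0=(E_1,\dots,E_k)$, and $k\le d-1$.

Apply \eqref{e:ls} to these sets, with $m=d-1$. The term in which no $E_j$ is split has norm $w(\mathcal E_0)$. Any other term corresponds to a connected cover with at least $k+1$ members and the same total size $\sum_j|E_j|$. Its score is at most $\tilde w(\mathcal E_0)$, so its norm is at most $w(\mathcal E_0)/K$. There are at most $K/2$ such terms. Therefore
\[
\|\Delta(Q^{\otimes(d-1)})\|\ge\tfrac12w(\mathcal E_0)\ge\tfrac12\tilde w(\mathcal E_0)\ge\tfrac12\eta^{d^2}w_* .
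\]
This proves the first relation in \eqref{e:twosided}.

\emph{Comparison with $\delta(Q)$.} Fix a bipartition $\{A,A'\}$ and put $Q'=Q_A\otimes Q_{A'}$. By the moment--cumulant formula, $Q-Q'$ is the sum of $\bigotimes_{F\in\tau}\Delta Q_F$ over those $\tau$ that have a crossing block. Conversely, if $E$ is crossing then $\Delta Q_E=\Delta Q_E-\Delta Q'_E$, and replacing one marginal at a time bounds the norm of this by a constant times $\|Q-Q'\|$. So $\|Q-Q'\|\asymp\max\|\Delta Q_E\|$, with the maximum taken over crossing sets.

Let $b$ be the minimum of this maximum over all bipartitions, so that $\delta(Q)\asymp b$. The sets with $\|\Delta Q_E\|\ge b$ form a connected cover, and every connected cover has a member with $\|\Delta Q_E\|\le b$. This proves the second relation in \eqref{e:twosided}. It also gives $(b/M)^{d-1}\le w_*\le M^{d}b$, and hence \eqref{e:loj}. \qed

\appendix
\section{SUPPLEMENTARY MATERIAL}

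\subsection{THE KERNEL NORM SEPARATES SIGNED MEASURES}\label{a:kernel}

The argument is well known; see \citet{szabo} for related results. A signed measure on one coordinate with zero embedding has zero total mass, because of the added constant. It is thus a multiple of a difference of two probability measures, and it is zero because the original kernel is characteristic.

Now suppose that $\int f_1\otimes\dots\otimes f_k\,d\nu=0$ for all $f_j$ in the respective reproducing kernel Hilbert spaces. The signed measure $A\mapsto\int1_A\otimes f_2\otimes\dots\otimes f_k\,d\nu$ has zero embedding, so $f_1$ may be replaced by any indicator. Repeating this in each coordinate shows that $\nu$ vanishes on rectangles, and hence that $\nu=0$.

\subsection{PROOF OF COROLLARY \ref{c:main}}\label{a:cor}

A clock is a non-constant function invariant under $\theta^2$. So (i) follows from Theorems \ref{t:streit} and \ref{t:lanc}.

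For (ii), the shifts form a strongly continuous unitary group on a separable $L^2$ space, which has countably many eigenfrequencies. By ergodicity and the spectral theorem, the shift by $2h$ fixes a non-constant function only if $2h\lambda\in\Z$ for some eigenfrequency $\lambda\ne0$. Thus (i) applies to the sampled process $(X_{ht})_{t\in\Z}$ for all but countably many $h>0$.

If $\Delta P=0$, each of these sampled processes factorises across some bipartition. If $\Delta_LP=0$, the same holds with one part a singleton. One bipartition recurs along a sequence $h\to0$. By continuity in probability, every finite-dimensional distribution of the process factorises across it.

For the last assertion, no set has a period $q\ge2$, since $U_q$ would be invariant under $\theta^q$. Applying Lemma \ref{l:period}(ii) within each block of $\pi$ gives $P_\pi=P_{r(\pi)}$. By Lemma \ref{l:tight}, each $P_\pi$ is then either equal or singular to $P$. A linear combination of measures singular to $P$ cannot equal $P$. \qed

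\subsection{PROOF OF THEOREM \ref{t:test}}\label{a:test}

Below, $C$ denotes constants that do not depend on $n$.

\emph{Reduction to stationary features.} The test of $\mathcal H_0^Q$ uses $d-1$ stretches of data, separated by gaps of length at least $\sqrt L$. Their joint law is within $d\,\beta(\lceil\sqrt L\,\rceil)\to0$ in total variation of the law of independent stretches. We may therefore assume that they come from $d-1$ independent copies of the process. Together the copies form a stationary process that satisfies \eqref{e:mix}, and we put $\Psi^i_t=\Phi^i_t$. For the test of $\mathcal H_0^P$, let $\Psi_t^i$ be $\Phi^i_t$ without the truncation at time $n$.

Let $Z_t=(\bigotimes_{i\in B}\Psi^i_t)_{\emptyset\ne B\subset[d]}$. In both cases this is a bounded stationary sequence in a separable Hilbert space. It lies within $C2^{-j}$ of a function of the underlying process at times $t,\dots,t+j$, and within $C2^{-(N-t)}$ of $(\Phi^B_t)_B$. Define
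\[
z=\E Z_0,\qquad F(y)=\sum_\pi a_\pi\bigotimes_{B\in\pi}y_B,\qquad \xi_t=DF(z)(Z_t-z),
\]
and define $\Sigma$ by $\langle\Sigma f,g\rangle=\sum_{k\in\Z}\E\langle\xi_0,f\rangle\langle\xi_k,g\rangle$. Then $T=N\|F(\hat z)\|^2$.

\emph{The null hypothesis holds if and only if $F(z)=0$.} For the first test, $F(z)$ is the embedding of $\Delta(Q^{\otimes(d-1)})$, and Theorem \ref{t:fold} applies. For the second, $F(z)=\int\bigotimes_i\Psi^i_0\,d\Delta P$. Its component with all window lengths equal to $w$ is a non-zero multiple of the embedding of the marginal of $\Delta P$ on a window of length $w$. By Section \ref{a:kernel} and stationarity, $F(z)=0$ if and only if $\Delta P=0$. A $\beta$-mixing process is mixing, so Corollary \ref{c:main}(i) applies.

\emph{The statistic.} We use the following special case of Theorem 1.1 of \citet{dehling}. Suppose that a bounded stationary sequence in a separable Hilbert space is approximated, with error decaying geometrically in the window length, by functions of finite windows of a stationary process with $\sum_k\beta(k)^{\epsilon/(2+\epsilon)}<\infty$ for some $\epsilon>0$. Then its centred sums, divided by $\sqrt N$, converge in law to a centred Gaussian element whose covariance is the long-run covariance. By \eqref{e:mix} with $\epsilon$ large, this applies to both $Z_t$ and $\xi_t$.

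Thus $\|\hat z-z\|=O_P(N^{-1/2})$. Under the alternative, $T/N\to\|F(z)\|^2>0$ in probability. Under the null, Taylor expansion of the polynomial $F$ gives $\sqrt NF(\hat z)=N^{-1/2}\sum_t\xi_t+o_P(1)$. So $T$ converges in law to $\|\mathcal G\|^2$, where $\mathcal G\sim\mathcal N(0,\Sigma)$.

\emph{The bootstrap.} This step does not use the null hypothesis. We have $\|\hat\xi_t-\xi_t\|\le C(\|\hat z-z\|+2^{-(N-t)})$, and the covariance matrix of $(W_t)$ has operator norm at most $Cl_n$. Hence, given the data,
\[
\E_W\Big\|N^{-1/2}\sum_tW_t(\hat\xi_t-\xi_t)\Big\|^2=O_P(l_n/N)=o_P(1).
\]
The vector $N^{-1/2}\sum_tW_t\xi_t$ is conditionally Gaussian, with covariance
\[
\Sigma_N=\frac1N\sum_{t,u}e^{-|t-u|/l_n}\,\xi_t\otimes\xi_u .
\]
Let $b$ be a bilinear form of norm at most one. Put $\rho_j=2^{-j/2}+\beta(\lfloor j/2\rfloor)$, which is summable. Approximating by windows of length $j/2$ gives, for $j,k\ge0$,
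\[
|\E\,b(\xi_0,\xi_j)|\le C\rho_j,\qquad
\big|\operatorname{Cov}\big(b(\xi_0,\xi_k),\,b(\xi_{k+j},\xi_{2k+j})\big)\big|\le C\rho_j .
\]
So $N^{-1}\sum_{t\le N-k}b(\xi_t,\xi_{t+k})$ has variance at most $C(k+1)/N$. It follows that $N^{-1}\sum_{t,u}e^{-|t-u|/l_n}b(\xi_t,\xi_u)$ has standard deviation at most
\[
C\sum_{k\ge0}e^{-k/l_n}\sqrt{(k+1)/N}=O\big(\sqrt{l_n^3/N}\big)\to0 .
\]
By dominated convergence its mean tends to $\sum_{k\in\Z}\E\,b(\xi_0,\xi_k)$.

Take $b$ to be a product of two coordinates in an orthonormal basis, and then the inner product. We find that the entries of $\Sigma_N$ converge in probability to those of $\Sigma$, and that $\operatorname{tr}\Sigma_N\to\sum_k\E\langle\xi_0,\xi_k\rangle$. This limit is $\operatorname{tr}\Sigma$, by dominated convergence along finite-dimensional projections, since the bound $C\rho_j$ is uniform in $b$. Convergence of the entries gives convergence of the finite-dimensional laws, and convergence of the traces controls the remaining coordinates. So the conditional law of $T^*$ converges weakly, in probability, to the law of $\|\mathcal G\|^2$.

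\emph{Conclusion.} Suppose that the null hypothesis holds and $\Sigma\ne0$. Then $\|\mathcal G\|^2$ has a continuous distribution function $H$, and the conditional distribution function of $T^*$ converges to $H$ uniformly, in probability. Thus $p_n=1-H(T)+o_P(1)$ is asymptotically uniform, which is (i). Under the alternative, $T\to\infty$ in probability while $T^*$ is bounded in probability. So $p_n\to0$ in probability, which is (ii). \qed

\end{document}
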